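# How many ellipsoids does an uncertain linear constraint need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under ellipsoidal uncertainty in the sense of Ben-Tal and Nemirovski, the data of a linear program range over an intersection of $k$ ellipsoids, and each row contributes $k$ conic quadratic constraints to the robust counterpart. A row is affected only by a projection of this intersection. We ask how large $k$ must be for the projection to match a prescribed convex set, when the dimension of the ellipsoids is unrestricted. Every polygon with integer vertices in $[-M,M]^2$ is matched exactly with $O(\log M)$ ellipsoids. For convex sets in the unit disc, the worst-case number needed for accuracy $\varepsilon$ is $\Theta(\log(1/\varepsilon))$. In every fixed dimension, $O(\log(1/\varepsilon))$ ellipsoids suffice for bodies with fixed positive lower and upper curvature bounds, and this is optimal in the worst case up to a factor $\log\log(1/\varepsilon)$. Without curvature bounds, some sets in the unit ball of $\mathbb R^3$ need more than $\varepsilon^{-1/11}$ ellipsoids for small $\varepsilon$.

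*Keywords:* Linear programming; Robustness; Ellipsoidal uncertainty; Extended formulations; Conic quadratic programming

## 1. Introduction

When the coefficient vector of a linear constraint is known only to lie in a compact convex set $K\subset\mathbb R^n$, a robust solution has to satisfy

$$a^{\mathrm T}x\ge b\qquad\forall a\in K.\tag{1}$$

Ben-Tal and Nemirovski [2] proposed describing the data of the whole program by an *ellipsoidal uncertainty*: an intersection $\mathcal U$ of $k$ ellipsoids, flat and cylindrical ones included. They proved that the robust counterpart is then a conic quadratic program with $k$ conic constraints per row. In support of this model, they noted that it approximates many complicated sets and that it contains every polytope, at the price of one ellipsoid per facet.

They also observed that the robust counterpart depends on $\mathcal U$ only through its projections onto the rows. To model (1), it is therefore enough that $K$ be close to a *projection* of $\mathcal U$, and $\mathcal U$ may live in a space of any dimension. How many ellipsoids are then needed?

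This number governs the iteration bound of standard interior-point methods, which grows with the square root of the number of conic quadratic constraints and does not depend on their dimensions [9]. The cost of an iteration does depend on the dimensions, and we claim no reduction in total size.

The known results concern other measures of size.

- A convex subset of the unit ball can be approximated within $\varepsilon$ by $O(\varepsilon^{-(n-1)/2})$ half-spaces [4].
- For the disc, symmetry and projection reduce this to $O(\log(1/\varepsilon))$ [3].
- In general no such reduction is possible with linear inequalities. Some $m$-gons on an $O(m)\times O(m^2)$ integer grid need $\Omega(\sqrt{m/\log m})$ inequalities in every lifted description [5]. For generic $m$-gons, semidefinite descriptions need matrices of order $\Omega(m^{1/4})$ [7].
- Scheiderer proved that conic quadratic representations exist for closed convex semialgebraic sets in the plane [11], and for compact ones with Nash-smooth, positively curved boundary in any dimension [12].
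- Ahmadi, Chaudhry and Dibek [1] approximate symmetric bodies by one-parameter families of ellipsoids, which leads to semidefinite programs.

We are not aware of earlier work on the least number of ellipsoids of unrestricted dimension. We show that the logarithmic rate of [3] holds for *every* convex set in the unit disc once ellipsoids replace half-spaces, and that this rate is optimal. In particular, the hard polygons of [5] are exact projections of intersections of $O(\log m)$ ellipsoids. The logarithmic rate persists in every fixed dimension under two-sided curvature bounds, but it fails for general sets from dimension three on.

Section 2 fixes the setting and gives a general construction. Section 3 derives the upper bounds and states the lower bounds, whose proofs are in the Appendix. Section 4 treats separable uncertainty sets of arbitrary dimension.

## 2. Projections of an ellipsoidal uncertainty

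### 2.1. The setting

Throughout, $B$ is the Euclidean unit ball and $h(s)=\max_{a\in K}s^{\mathrm T}a$. An *ellipsoid* is a set $\{u\in L:\|Qu-c\|\le1\}$, where $L$ is an affine subspace and $Q$ is any matrix. In particular, the stripe between two parallel hyperplanes is an ellipsoid. A *$k$-shadow* is an affine image $Z=\pi(U)$ of a nonempty bounded intersection $U$ of at most $k$ ellipsoids.

We may restrict to the affine hull of $U$. An inequality that is active at a relative interior point of $U$ is constant on this hull and can be deleted. Thus we may assume that

$$U=\{u\in\mathbb R^N:\ q_j(u):=\|Q_ju-c_j\|^2-1\le0,\ j=1,\dots,k\}\tag{2}$$

and that this system is strictly feasible.

Shadows are exactly the row projections of the uncertainty sets of [2]. To realize a given shadow, append the rows $0^{\mathrm T}x\ge-C-u_l$, $l=1,\dots,N$, with $C$ so large that they always hold. The data then depend injectively on $u$.

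If $\pi(u)=Pu+p$, duality turns (1), with $Z$ in place of $K$, into

$$\exists\,\mu_1,\dots,\mu_k:\qquad \sum_jQ_j^{\mathrm T}\mu_j=P^{\mathrm T}x,\qquad p^{\mathrm T}x+\sum_j\bigl(c_j^{\mathrm T}\mu_j-\|\mu_j\|\bigr)\ge b.\tag{3}$$

Define $k(K,\varepsilon)$ as the least $k$ for which some $k$-shadow satisfies

$$K\subset Z\subset K+\varepsilon B.$$

For such a $Z$, system (3) implies (1) and is conservative by at most $\varepsilon\|x\|$. We have two questions.

(A) Can a polytope be reproduced exactly by far fewer ellipsoids than any lifted linear description has inequalities?

(B) How fast must $k(K,\varepsilon)$ grow as $\varepsilon\to0$?

Projection is essential in (A). If an $m$-gon is itself an intersection of planar ellipsoids, each edge lies on the boundary of a stripe, so at least $m/2$ ellipsoids are needed.

### 2.2. Many inequalities in one ellipsoid

**Lemma 2.1.** *Let $z_1,\dots,z_p$ be affine functions, let $\delta_1,\dots,\delta_p>0$, and let $Y$ be a set on which $0\le z_i\le2\delta_i$ for all $i$. Suppose that the indices are divided into $k$ classes so that, at each point of $Y$, at most one index in each class has $z_i\ne\delta_i$. Then there are $k$ ellipsoids whose intersection contains $Y$ and is contained in $\{0\le z_i\le2\delta_i\ \forall i\}$.*

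**Proof.** For each class $J$, take the ellipsoid $\sum_{i\in J}(1-z_i/\delta_i)^2\le1$. □

We call $\delta_i$ the *default value* of $z_i$. The lemma is of little direct use for the facet inequalities of a polytope, because all their slacks change from vertex to vertex. We therefore build a larger linear system in which almost all slacks stay at their default values.

### 2.3. The construction

Every nonzero vector is a positive multiple of a point on one of the $2n$ facets of $[-1,1]^n$. We describe the objects attached to the facet

$$\{(1,\alpha):\alpha\in I\},\qquad I=[-1,1]^d,\quad d=n-1.$$

The other facets are treated in the same way after a signed permutation of the coordinates.

Identify $a\in\mathbb R^n$ with the affine function $a(\alpha)=(1,\alpha)^{\mathrm T}a$ on $\mathbb R^d$, and put

$$g(\alpha)=h(1,\alpha),\qquad S_a=g-a.$$

For $a\in K$, the function $S_a$ is convex and nonnegative on all of $\mathbb R^d$. Let $X$ be the set of those $a\in K$ for which $a+te_1\notin K$ for every $t>0$.

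Consider a finite tree of cubes with root $I$. The root is an inner node, and the children of each inner node are its $2^d$ subcubes of half the side. Each node $\sigma$, with centre $c_\sigma$, carries a number $\tau_\sigma>0$. Each leaf carries at most $2^d+1$ *test points* lying in it. We say that $a$ is *close* to $\sigma$ if

$$S_a(c_\sigma)\le1.2\,\tau_\sigma.$$

These data form a *$\chi$-scheme* if the following conditions hold.

- **S1.** $\tau_\sigma\le\tau_\rho/2$ whenever $\sigma$ is a child of $\rho$.
- **S2.** $\max_\sigma S_a-\min_\sigma S_a\le(\max_\sigma S_a+\tau_\sigma)/100$ for every node $\sigma$ and every $a\in K$.
- **S3.** The inner nodes can be coloured with $\chi$ colours so that no $a\in X$ is close to two inner nodes of the same colour.

The idea of colouring well-separated parts of the boundary so that they can share constraints appears, for linear lifts, in [8].

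**Proposition 2.1.** *Suppose that each of the $2n$ facets has a $\chi$-scheme. Then there is a $k$-shadow $Z\supset K$, with $k\le C_n\chi$, such that every $a\in Z$ satisfies $a(\alpha)\le g(\alpha)$ at all test points of all facets. Here $C_n$ depends only on $n$. The lift uses $n$ additional variables per node.*

**Proof.** Fix a facet. For each node $\sigma$, choose $a_\sigma\in K$ with $S_{a_\sigma}(c_\sigma)=0$, and put $o_\sigma=a_\sigma-\tau_\sigma e_1$. Condition S2 says that

$$0.99\max_\sigma S_a\le\min_\sigma S_a+0.01\,\tau_\sigma.$$

Hence, for $a\in K$, the following estimates hold everywhere on $\sigma$:

$$\begin{aligned}
&\tau_\sigma\le S_{o_\sigma}\le1.02\,\tau_\sigma,\\
&S_a\le1.23\,\tau_\sigma&&\text{if $a$ is close to $\sigma$},\\
&S_a\ge1.1\,\tau_\sigma&&\text{if $a$ is not close to $\sigma$}.
\end{aligned}\tag{4}$$

By S1 and (4), a point close to a node is also close to its parent.

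Introduce a variable $y_\sigma\in\mathbb R^n$ for each node, and consider the inequalities

$$y_I(\alpha)-a(\alpha)\ge0\qquad(\alpha\text{ a vertex of }I),\tag{5}$$

$$y_\sigma(\alpha)-y_\rho(\alpha)\ge0\qquad(\sigma\text{ a child of }\rho,\ \alpha\text{ a vertex of }\sigma),\tag{6}$$

$$g(\alpha)-y_\sigma(\alpha)\ge0\qquad(\sigma\text{ a leaf},\ \alpha\text{ a test point of }\sigma).\tag{7}$$

An affine inequality that holds at the vertices of a cube holds on the cube. So (5) and (6) give $a\le y_\sigma$ on every node $\sigma$, and (7) then gives $a(\alpha)\le g(\alpha)$ at the test points.

We lift a point $a\in K$ as follows. Let $\bar a$ be the point of $X$ of the form $a+te_1$, $t\ge0$, and put

$$y_\sigma=\begin{cases}\bar a&\text{if $\bar a$ is close to $\sigma$},\\ o_\sigma&\text{otherwise}.\end{cases}$$

By (4), inequality (5) holds. As default values for (6) and (7), take the values of their left-hand sides when $y_\sigma=o_\sigma$ for all $\sigma$.

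The default value of (6) is

$$\delta=S_{o_\rho}(\alpha)-S_{o_\sigma}(\alpha)\ge\tau_\rho-1.02\,\tau_\sigma>0.$$

At the lifted point there are three cases.

- If $\bar a$ is not close to $\rho$, the left-hand side equals $\delta$.
- If $\bar a$ is close to $\sigma$, it equals $0$.
- Otherwise it equals $S_{\bar a}(\alpha)-S_{o_\sigma}(\alpha)$. By (4) this lies in $[0,\,1.23\tau_\rho-\tau_\sigma]$, and by S1 it is at most $2\delta$.

The default value of (7) is $\delta=S_{o_\sigma}(\alpha)\ge\tau_\sigma$. The left-hand side equals $\delta$ unless $\bar a$ is close to $\sigma$, in which case it lies in $[0,1.23\tau_\sigma]\subset[0,2\delta]$.

Attach to each inner node $\rho$ the inequalities (6) and (7) of its children, and number them. There are at most $2^d(2^{d+1}+1)$ of them, and all take their default values unless $\bar a$ is close to $\rho$. Form a class from the inequalities that have the same number and are attached to nodes of the same colour. By S3, Lemma 2.1 applies to the set of lifted points. It replaces (6) and (7) by at most $2^d(2^{d+1}+1)\chi$ ellipsoids.

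The left-hand sides of (5) are bounded on the lifted points, so each of these $2^d$ inequalities can be replaced by a stripe. Do all this for every facet, with a common variable $a$, and confine $a$ to a box containing $K$. The resulting intersection is bounded, since the two-sided forms of (5) and (6) bound the $y_\sigma$ successively. Its projection onto $a$ is the required $Z$. □

## 3. The number of ellipsoids

### 3.1. Planar uncertainty

**Theorem 3.1.** *Let $M\ge2$. Every convex $m$-gon with integer vertices in $[-M,M]^2$ is an $O(\log M)$-shadow. The lift has dimension $O(m\log M)$, and the implied constants are absolute.*

**Proof.** Here $d=1$. The function $g$ is piecewise affine with integer slopes, so the measure $\mu=g''$ consists of at most $m$ atoms, each of mass at least $1$. The breakpoints are fractions with denominators at most $2M$. They are therefore at least $w_0=1/(4M^2)$ apart.

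*The tree.* For a dyadic subinterval $\sigma$ of $I$ of length $w$, let $W_\sigma$ be the closed interval obtained by extending $\sigma$ by $100w$ on each side. Put

$$\tau_\sigma=100\,w\,\bigl(\mu(W_\sigma)+1\bigr).$$

The window $W_\sigma$ of a child lies in that of its parent, so S1 holds.

Subdivide the root, and subdivide any other node if and only if $\mu(W_\sigma)>0$ and $w\ge w_0$. There are $O(\log M)$ levels with $O(m)$ nodes each. A leaf contains at most one breakpoint. As its test points, take its two endpoints and this breakpoint, if there is one. Every edge normal of the polygon then occurs among the test points of some facet. Hence Proposition 2.1 will give $Z=K$, once we verify S2, and S3 with $\chi=O(\log M)$.

*Condition S2.* Let $S=S_a$, so that $S\ge0$ and $S''=\mu$. Suppose that $S'(\alpha)=p>0$ at a point $\alpha\in\sigma$. Then $S'\ge p-\mu(W_\sigma)$ on $[\alpha-100w,\alpha]$, and so

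$$0\le S(\alpha-100w)\le S(\alpha)-100w\bigl(p-\mu(W_\sigma)\bigr).$$

The case $p<0$ is symmetric. Thus $|S'|\le\max_\sigma S/(100w)+\mu(W_\sigma)$ almost everywhere on $\sigma$. Multiplying by $w$ gives S2.

*Condition S3.* Fix $a\in X$ and write $S=S_a$. We claim that $a$ is close to only $O(\log M)$ inner nodes. We may ignore the root.

Let $\gamma$ minimize $S$ on $[-103,103]$. At each level, at most $202$ windows contain $\gamma$. By symmetry, it remains to count the family $\mathcal R$ of inner nodes $\rho$ that are close to $a$ and whose windows lie strictly to the right of $\gamma$.

Let $\rho\in\mathcal R$ have length $w$, and put $\rho^+=\rho+101w$. This interval adjoins $W_\rho$ on the right and lies in $[\gamma,103]$. Since $S'\ge0$ to the right of $\gamma$, for almost every $t\in\rho^+$ we have

$$S'(t)\ge\mu(W_\rho)\ge1.$$

Convexity, closeness and the bound $\tau_\rho\le200w\,\mu(W_\rho)$ now give

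$$S(t)+w_0\le S(c_\rho)+102\,w\,S'(t)+w\le343\,w\,S'(t).\tag{8}$$

For a fixed $t$, at most one $\rho$ of each length has $t$ in the interior of $\rho^+$, and these lengths are distinct powers of $2$. Summing a geometric series and applying (8) to the smallest length, we get

$$\sum_{\rho\in\mathcal R:\ t\in\rho^+}\frac1{|\rho|}\le\frac{686\,S'(t)}{S(t)+w_0}$$

for almost every $t\in[\gamma,103]$. Integration yields

$$|\mathcal R|\le686\ln\frac{S(103)+w_0}{w_0}=O(\log M),$$

since $S(103)=O(M)$. This proves the claim.

Finally, $X$ is the graph $a_1=\psi(a_2)$ of a concave function, so

$$S_a(c_\rho)=g(c_\rho)-\psi(a_2)-c_\rho a_2$$

is convex in $a_2$. The points of $X$ close to $\rho$ therefore form an interval of values of $a_2$. A finite family of intervals that covers each point at most $\chi$ times splits into $\chi$ families of pairwise disjoint intervals. This gives S3. □

Applied to the polygons of [5], the theorem answers (A): $O(\log m)$ ellipsoids suffice where $\Omega(\sqrt{m/\log m})$ linear inequalities are necessary.

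**Corollary 3.1.** *For every compact convex $K\subset B\subset\mathbb R^2$ and every $0<\varepsilon\le1/2$, we have $k(K,\varepsilon)\le C\log(1/\varepsilon)$, where $C$ is an absolute constant.*

**Proof.** Let $M=\lceil2/\varepsilon\rceil$. The convex hull of those squares of the grid $M^{-1}\mathbb Z^2$ that meet $K$ lies between $K$ and $K+\varepsilon B$. Rescale it and apply Theorem 3.1. □

### 3.2. Curved uncertainty in any dimension

Call a convex body *$(r,R)$-curved*, where $0<r\le R$, if both $h-r\|\cdot\|$ and $R\|\cdot\|-h$ are convex. For a smooth body, this means that all principal radii of curvature lie in $[r,R]$. No algebraic description of the body is assumed.

**Theorem 3.2.** *If $K\subset\mathbb R^n$ is $(r,R)$-curved and $0<\varepsilon\le1/2$, then*

$$k(K,\varepsilon)\le C\log(1/\varepsilon).$$

*The lift has dimension at most $C\varepsilon^{-(n-1)/2}$. Here $C$ depends only on $n$, $r$ and $R$.*

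**Proof.** The Hessian of $\sqrt{1+\|\alpha\|^2}$ has eigenvalues in $(0,1]$ everywhere, and at least $n^{-3/2}$ on $I$. Hence $g$, and every $S_a$, has an $R$-Lipschitz gradient on $\mathbb R^d$ and is strongly convex on $I$ with modulus $r'=rn^{-3/2}$.

Use the full dyadic tree. For a cube $\sigma$ of side $w$, put $\tau_\sigma=5000\,Rd\,w^2$. Then S1 holds.

For $a\in K$, nonnegativity of $S_a$ implies $\|\nabla S_a\|^2\le2RS_a$. The oscillation of $S_a$ on $\sigma$ is therefore at most

$$w\sqrt d\,\sqrt{2R\max_\sigma S_a}\le\frac{\max_\sigma S_a}{100}+50\,Rd\,w^2,$$

which is S2.

Suppose that $a$ is close to two cubes $\rho,\rho'$ of the same side $w$. Strong convexity gives

$$0\le S_a\Bigl(\frac{c_\rho+c_{\rho'}}2\Bigr)\le1.2\,\tau_\rho-\frac{r'}8\|c_\rho-c_{\rho'}\|^2.$$

Thus $\|c_\rho-c_{\rho'}\|<Aw$ for an integer $A$ depending only on $n$ and $R/r$. Colour each cube by its level and by its grid coordinates modulo $A$. This gives S3, with $A^d$ colours per level.

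Stop at the first level below the root at which $Rd\,w^2/2\le\varepsilon$, and take the vertices of the leaves as test points. There are $O(\log(1/\varepsilon))$ levels and $O(\varepsilon^{-d/2})$ nodes.

Let $Z$ be given by Proposition 2.1, and let $a\in Z$. Write a point of a leaf as a convex combination $\alpha=\sum_v\theta_vv$ of the vertices of that leaf. Then

$$a(\alpha)\le\sum_v\theta_vg(v)\le g(\alpha)+\frac R2\sum_v\theta_v\|v-\alpha\|^2\le g(\alpha)+\varepsilon.$$

Since $\|(1,\alpha)\|\ge1$, we obtain $s^{\mathrm T}a\le h(s)+\varepsilon$ for every unit vector $s$. Hence $Z\subset K+\varepsilon B$. □

### 3.3. Lower bounds

The following bounds hold for lifts of every dimension.

**Theorem 3.3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following statements hold for $0<\varepsilon\le\varepsilon_0$.*

(i) *Some regular polygon $K\subset B$ has $k(K,\varepsilon)\ge c\log(1/\varepsilon)$.*

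(ii) *For every $n\ge2$ there is a $(\frac14,\frac34)$-curved body $K\subset B\subset\mathbb R^n$, independent of $\varepsilon$, with*

$$k(K,\varepsilon)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

(iii) *Some pyramid $K\subset B\subset\mathbb R^3$ has $k(K,\varepsilon)>\varepsilon^{-1/11}$.*

The proof is given in the Appendix.

Together with Corollary 3.1 and [4], this answers (B). The worst-case value of $k(K,\varepsilon)$ over $K\subset B\subset\mathbb R^n$ is $\Theta(\log(1/\varepsilon))$ for $n=2$, and it is $\varepsilon^{-\Theta(1)}$ for each fixed $n\ge3$. Part (i) and the rounding in Corollary 3.1 also show that the order $\log M$ in Theorem 3.1 is optimal.

**Remark 3.1.** We do not close the factor $\log\log(1/\varepsilon)$ for curved bodies, nor determine the exponent for $n\ge3$. We also do not know whether $O(\log m)$ ellipsoids suffice for $m$-gons with arbitrary real vertices.

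## 4. Example

The planar result applies in high dimension when the uncertainty is separable. Let

$$K=\Bigl\{a\in[-1,1]^n:\ \sum_{i=1}^n\varphi_i(a_i)\le\Gamma\Bigr\},\qquad\Gamma>0,$$

where the $\varphi_i:[-1,1]\to[0,1]$ are *arbitrary* continuous convex functions with $\varphi_i(0)=0$. For $0<\varepsilon\le1/2$ we claim that

$$k(K,\varepsilon)=O\Bigl(n\log\frac{n(1+1/\Gamma)}{\varepsilon}\Bigr),\tag{9}$$

with an absolute constant.

Put $\eta=\varepsilon/\bigl(\sqrt n\,(1+n/\Gamma)\bigr)$ and

$$E_i=\{(t,z):|t|\le1,\ \varphi_i(t)\le z\le1\}.$$

After rescaling, Corollary 3.1 gives $O(\log(1/\eta))$-shadows $Z_i$ with $E_i\subset Z_i\subset E_i+\eta B$. One more stripe produces the shadow

$$Z=\Bigl\{a:\ \exists z\ \text{ with }(a_i,z_i)\in Z_i\ \forall i,\ \ \sum_iz_i\le\Gamma\Bigr\}\supset K.$$

Every $a\in Z$ lies within $\sqrt n\,\eta$ of a point $a'\in[-1,1]^n$ with $\sum_i\varphi_i(a_i')\le\Gamma+n\eta$. By convexity, $\Gamma a'/(\Gamma+n\eta)\in K$. Hence $a$ lies within $\varepsilon$ of $K$, which proves (9).

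In the portfolio problem of [2, Section 4], suppose that the returns are $p_i^*+\sigma_ia_i$ with $a\in K$. Each share may then have its own asymmetric deviation penalty $\varphi_i$. By (3), the robust problem has a safe conic quadratic approximation in which the number of cones is given by (9). The guaranteed yield of every portfolio is underestimated by at most $\varepsilon\max_i\sigma_i$.

## Appendix. Proof of Theorem 3.3

Let $K\subset B$, $0<\varepsilon\le1$ and $k\ge\max\{1,k(K,\varepsilon)\}$. For a unit vector $s$, write $S(s,a)=h(s)-s^{\mathrm T}a$. We begin with an approximate form, adapted to ellipsoids, of the slack factorizations of [13, 6].

**(I)** *There are functions $p_j\ge0$ and pseudometrics $D_j$ on $K$, $j=1,\dots,k$, with*

$$G_j(a',a):=p_j(a)+D_j(a',a)^2\le1,$$

*and vectors $\lambda(s)\in[0,15]^k$, such that*

$$\Bigl|S(s,a)-\sum_j\lambda_j(s)G_j(a',a)\Bigr|\le6\sqrt\varepsilon\tag{10}$$

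*for every unit vector $s$ and all $a,a'\in K$ with $S(s,a')=0$.*

To prove this, take $U$ as in (2), with $K\subset\pi(U)\subset K+\varepsilon B$. For each $a\in K$, choose $u_a\in U$ with $\pi(u_a)=a$. Put

$$p_j(a)=-q_j(u_a),\qquad D_j(a',a)=\|Q_j(u_a-u_{a'})\|.$$

Let $v$ maximize $s^{\mathrm T}\pi(u)$ on $U$. The optimal value $\omega$ lies in $[h(s),h(s)+\varepsilon]$. Let $\lambda=\lambda(s)$ be a vector of Karush–Kuhn–Tucker multipliers, and write $\|u\|_\lambda^2=\sum_j\lambda_j\|Q_ju\|^2$. Expanding $\sum_j\lambda_jq_j$ at $v$ gives

$$\omega-s^{\mathrm T}a=\sum_j\lambda_jp_j(a)+\|u_a-v\|_\lambda^2.\tag{11}$$

The left-hand side is at most $3$ for every $a\in K$, and at most $\varepsilon$ for $a=a'$. So replacing $v$ by $u_{a'}$ changes the last term by at most $2\sqrt{3\varepsilon}+\varepsilon$. This proves (10).

Identity (11) also gives $\lambda_jp_j\le3$ and $\lambda_jD_j^2\le12$. Divide each nonzero $G_j$ by its supremum, and multiply $\lambda_j$ by the same number. If $G_j\equiv0$, set $\lambda_j=0$. This completes the proof of (I).

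For $T>1$, define the *type* of $s$ as the vector of integers $\lfloor\log_T\max\{\lambda_j(s),\varepsilon/k\}\rfloor$. The next statement is immediate from this definition.

**(II)** *There are at most $\bigl(2+\log_T(15k/\varepsilon)\bigr)^k$ types. If $s$ and $t$ have the same type, then*

$$\sum_j\lambda_j(s)\beta_j\le T\sum_j\lambda_j(t)\beta_j+T\varepsilon\qquad\forall\beta\in[0,1]^k.\tag{12}$$

From now on $\varepsilon$ is sufficiently small. In parts (i) and (ii) we take $k=k(K,\varepsilon)$. We may assume there that $k\le1/\varepsilon$, since otherwise the assertions hold.

**Proof of (i).** Let $K$ be a regular $m$-gon inscribed in the unit circle, with $m$ odd and $m=\Theta(\varepsilon^{-1/20})$. Take $T=\varepsilon^{-1/4}$, so that there are at most $11^k$ types.

Suppose that two distinct edge normals $s,t$ have the same type. Let $a',a''$ be the endpoints of the edge with normal $t$. By (10) for $t$, followed by (12), each of the sums

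$$\sum_j\lambda_j(s)p_j(a'),\qquad\sum_j\lambda_j(s)p_j(a''),\qquad\sum_j\lambda_j(s)D_j(a',a'')^2$$

is at most $7\varepsilon^{1/4}$.

The function $D=\bigl(\sum_j\lambda_j(s)D_j^2\bigr)^{1/2}$ is a pseudometric. Let $a_s$ be a point of the edge with normal $s$. By (10), $D(a_s,\cdot)^2\le8$, and the triangle inequality gives

$$\bigl|D(a_s,a')^2-D(a_s,a'')^2\bigr|=O(\varepsilon^{1/8}).$$

Applying (10) for $s$, with base point $a_s$, at both $a'$ and $a''$, we obtain

$$|s^{\mathrm T}(a'-a'')|=O(\varepsilon^{1/8}).$$

Since $m$ is odd, the left-hand side is at least $2\sin^2(\pi/m)=\Omega(\varepsilon^{1/10})$, a contradiction. Hence $11^k\ge m$. □

**Proof of (ii).** First let $n=2$, and identify unit vectors with angles. Define a function $\varrho$ on $[0,\pi/2]$ as follows. On each gap of the middle-thirds Cantor set in $[0,1]$, it equals $3/4$ on the left half and $1/4$ on the right half. Elsewhere it equals $1/2$. Extend $\varrho$ to an even $\pi$-periodic function.

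The even $\pi$-periodic solution of $h''+h=\varrho$ is the support function of a $(\frac14,\frac34)$-curved body $K\subset B$. Let $a_t$ be its boundary point with normal $t$. For $t<s$, variation of constants gives

$$S(s,a_t)=\int_t^s\varrho(\theta)\sin(s-\theta)\,d\theta,\qquad S(t,a_s)=\int_t^s\varrho(\theta)\sin(\theta-t)\,d\theta.$$

Let $t<s$ belong to the Cantor set. The constant part $1/2$ of $\varrho$ contributes nothing to the difference of these integrals. A gap in $(t,s)$ with centre $\gamma$ and length $\ell$ contributes

$$\cos\frac{s-t}2\,\cos\Bigl(\frac{s+t}2-\gamma\Bigr)\Bigl(1-\cos\frac\ell2\Bigr)\ge\frac{\ell^2}{11}.$$

One of these gaps has $\ell\ge(s-t)/3$. Also $S(t,a_s)\le(s-t)^2/2$. With $T=1.01$, we therefore have

$$S(s,a_t)-T\,S(t,a_s)\ge(s-t)^2/200.\tag{13}$$

Now suppose that $s$ and $t$ have the same type. By (10) and (12),

$$\begin{aligned}
S(s,a_t)&\le T\sum_j\lambda_j(t)\bigl(p_j(a_t)+D_j(a_s,a_t)^2\bigr)+7T\sqrt\varepsilon\\
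&\le T\,S(t,a_s)+19\,T\sqrt\varepsilon.
\end{aligned}\tag{14}$$

The second step uses (10) for $t$ twice, at $a_t$ and at $a_s$.

Let $L=\lfloor\log_9\varepsilon^{-1/3}\rfloor$. The $2^L$ left endpoints of the Cantor intervals of level $L$ satisfy $(s-t)^2\ge\varepsilon^{1/3}$ pairwise. By (13) and (14), their types are distinct. Thus $\bigl(O(\log(1/\varepsilon))\bigr)^k\ge2^L$, which is the required bound.

For $n>2$, regard $h$ as a homogeneous function on $\mathbb R^2$ and take the body with support function $h(s_1,\|(s_2,\dots,s_n)\|)$. A convex function that is even in its second argument remains convex under this substitution, so the body is $(\frac14,\frac34)$-curved. It projects onto $K$, and orthogonal projection does not increase $k(\cdot,\varepsilon)$. □

**Proof of (iii).** All side facets of a pyramid pass through the apex, so (10) becomes an approximate nonnegative factorization of rank $k$. We combine this with the rounding and counting argument of Rothvoß [10], which was used for polygons in [5].

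Put $k=\lfloor\varepsilon^{-1/11}\rfloor$ and $m=\lceil\varepsilon^{-1/5}\rceil$. Take a regular $2m$-gon of radius $1/2$ in the plane $a_3=1/2$, centred on the third axis. Let $A$ be one of the $2^m$ sets of its vertices that contain all even-numbered vertices, and let

$$K_A=\operatorname{conv}(A\cup\{0\}).$$

Suppose that $k(K_A,\varepsilon)\le k$ for every $A$.

Fix $A$, and let $s$ range over the outer unit normals of the side facets, so that $h(s)=0$. Put $\beta(a)=(G_j(0,a))_j\in[0,1]^k$. By (10) with $a'=0$,

$$|s^{\mathrm T}a+\lambda(s)^{\mathrm T}\beta(a)|\le6\sqrt\varepsilon\qquad(a\in A).$$

Among the vectors $(s,\lambda(s))\in[-15,15]^{k+3}$, choose a basis of their span that has maximal volume. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. Round the entries of the basis vectors to multiples of $\sqrt\varepsilon/(k+3)$.

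Call a vertex $a$ of the $2m$-gon *accepted* if there is $\beta\in[0,1]^k$ such that the inner product of $(a,\beta)$ with each rounded vector is at most $7\sqrt\varepsilon$ in absolute value. Every vertex in $A$ is accepted.

Conversely, if $a$ is accepted, then for every side facet

$$s^{\mathrm T}a\le s^{\mathrm T}a+\lambda(s)^{\mathrm T}\beta\le8(k+3)\sqrt\varepsilon=O(\varepsilon^{9/22}).$$

A vertex outside $A$ violates the facet through its two neighbours by $\Omega(m^{-2})=\Omega(\varepsilon^{2/5})$. Since $9/22>2/5$, such a vertex is not accepted.

Thus the rounded vectors determine $A$. The number of possible systems of rounded vectors is $\exp\bigl(O(k^2\log(1/\varepsilon))\bigr)$. This is less than $2^m$, because $2/11<1/5$, and we have a contradiction. □
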